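# Beam Search Policies Are Hard to Learn Unless Search Is Greedy or Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

Beam-aware training aims to learn a scoring function that makes the best use of the beam. We show that this goal is out of reach in general, already for first-order taggers with two tags. Under standard cryptographic assumptions, there are data on which one such tagger is perfect at every beam size from two up to any prescribed polynomial, yet no efficient learner beats random guessing by a constant margin. This holds whatever model, beam size, or dynamic oracle the learner uses. We then classify beam sizes. Learning is easy for greedy and exact search, equivalent to learning finite automata at beam size two, and, with eight tags, equivalent to learning arbitrary circuits at every fixed larger size. With $d$ parameters and sufficiently large sentence length $h$, the respective sample complexities are $\Theta(d)$, $\Theta(d\log h)$, and $\Theta(d^2\log h)$, unconditionally.

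## 1 Introduction

Structured predictors are commonly decoded with beam search, and a long line of work also trains them with it [1–5]. Negrinho, Gormley, and Gordon [6] unified these methods as imitation learning over beams and gave a DAgger-style [7] no-regret analysis. Their later experiments found large gains when the model must rely on its beam [8].

Their guarantee bounds the learner's average excess cost after $m$ rounds by $\epsilon_m+\gamma_m$. Here $\gamma_m$ is a vanishing regret, and $\epsilon_m$ is the smallest surrogate loss attainable on the beams that the learner visited. They point out that $\epsilon_m$ is hard to characterize and that the guarantee is useful only when it is small. This leaves the basic question of the area open:

> If some scoring function makes beam search succeed, can we efficiently learn to succeed as well?

Earlier negative results concern particular learners or representations. Xu and Fern [9], later with Yoon [10], proved that deciding whether a consistent linear scorer exists for a given beam size is NP-complete. They also showed that perceptron updates can fail when one exists, and that stronger margins or wider beams can restore convergence. Kulesza and Pereira [11] showed that approximate inference can mislead standard learning algorithms. None of these results excludes a learner with a better loss, a richer model, or a wider beam.

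Recent theory for greedy generation points the other way. When the whole output is supervised, an efficient consistency algorithm for single steps gives an efficient learner [12], and the sample complexity does not depend on the output length [13]. The hardness result of [12] requires intermediate outputs to be withheld.

We answer the question negatively for the first-order tagger of Collins [14], with every output tag supervised. The reason is that a beam can compute with the hypotheses it eventually discards. Two tags and two slots suffice to run any finite automaton without leaving its states in the output. A third slot and a few more tags suffice to run any circuit.

Our contributions are two simulations of computation by beam search (Section 4), a classification of the computational cost of learning (Section 5.1), chance-level hardness for every efficient learner (Section 5.2), and tight sample complexities (Section 5.3). We also show that hardness survives hypothesis merging and the absence of search errors, and we identify a different oracle that removes it (Section 5.4).

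## 2 Preliminaries

**Taggers.** A sentence is $x\in\Sigma^h$, where $|\Sigma|=N$. The tags are $0,\dots,q-1$, with $q\ge2$. The search space is the tree of tag prefixes. A node $v=v_1\cdots v_i$ has score
$$
s(v,\theta)=\sum_{j=1}^{i}\bigl(T(v_{j-1},v_j)+E(x_j,v_j)\bigr),\qquad v_0=0 .
$$
The parameter $\theta=(T,E)$ consists of $d=q^2+qN$ real transition and emission weights. Thus $s(v,\theta)=\langle\theta,\phi(x,v)\rangle$ for a count vector $\phi(x,v)\in\{0,\dots,h\}^d$.

**Cost and Oracle.** The cost of a labeling is its Hamming distance from the ground truth $y$. The optimal completion cost of a prefix is its number of mistakes. A learner given $(x,y)$ can therefore simulate an exact dynamic oracle and every data collection strategy of [6].

**Automata and Circuits.** A class of Boolean functions is *predictable* if some algorithm does the following for every target of size at most $S$ and every distribution on $\{0,1\}^n$. From random labeled examples, it predicts the label of a fresh point with error probability at most $\alpha$, in time polynomial in $n$, $S$, and $1/\alpha$. We apply this notion to deterministic finite automata and to Boolean circuits.

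A branching program with $S$ nodes on $z\in\{0,1\}^n$ is simulated by an automaton with $O(nS)$ states that reads $S$ copies of $z$. Predictability of automata therefore implies predictability of branching programs, and hence of nonuniform logarithmic space [15]. Circuits are not predictable if one-way functions exist [16, 17]. Automata are not predictable under the RSA assumption [18], nor under the following assumption.

**Assumption 1.** There is a keyed family of Boolean functions $F_\kappa$, with security parameter $\lambda$, computed by branching programs of size polynomial in $\lambda$, with the following property. For a random key, no polynomial-time algorithm distinguishes pairs $(z,F_\kappa(z))$, with independent uniform inputs $z$, from pairs with independent uniform labels.

This follows from the decisional Diffie–Hellman assumption or the hardness of factoring Blum integers [19]. It also follows from learning with errors with a superpolynomial modulus-to-noise ratio [20].

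## 3 Beam Search

**Runs.** A run with beam size $k$ starts from the root. At each word it keeps $k$ highest-scoring children of the current beam, or all of them if there are fewer. It outputs a highest-scoring node of the last beam. Ties may be broken arbitrarily. Greedy search is $k=1$ and exact search is $k=\infty$. As in [6], hypotheses are not merged; Section 5.4 treats merging.

**Realizability.** We say that $\theta$ *fits* $(x,y)$ at size $k$ if every run outputs $y$. A distribution is *$k$-realizable* if one $\theta$ fits every example in its support.

For integer weights, fitting includes a margin. Changing each weight by less than $1/(4h)$ changes each score by less than $1/2$. Every run of the perturbed tagger is then a run of the original, so the perturbed tagger also fits.

**Learning Problems.** In $\mathrm{Tag}(k,q)$, the learner receives $N,h,\alpha$, examples from a $k$-realizable distribution, and a fresh sentence. It must output a labeling with expected cost at most $\alpha h$, and it may predict by any method. The problem is *tractable* if this can be done in time polynomial in $N$, $h$, and $1/\alpha$.

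The bounded problem $\mathrm{BTag}(k,q)$ also promises a fitting $\theta$ with integer entries in $[-W,W]$, and allows time polynomial in the given bound $W$.

**Forbidden Weights.** To *forbid* a transition or emission, we give it weight $-4hW_0-1$, where $W_0$ bounds the absolute values of the other weights. A node is *live* if it uses no forbidden weight. Every live node outscores every node that is not live, so only live nodes need to be tracked. In particular, a construction extends to larger tag sets by forbidding the extra tags.

## 4 Computing with the Beam

### 4.1 Two Tags Simulate Automata

**Insight.** A hypothesis that will never win still occupies a slot. Its distance behind the leader determines which new hypotheses can enter the beam. That distance is a memory, which the sentence can test and overwrite while the eventual output stays constant.

**Beam States.** Fix $2\le k\le K$ and an even integer $J\ge12$. Keeping the same tag has transition weight $0$, and switching has weight $-J$. Every word has emission weight $0$ for tag $0$. We call its emission weight for tag $1$ the *weight of the word*.

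We track a distinguished node, the *anchor*, which ends in $0$ and is extended by $0$ at each word. A node has *type* $(a,D)$ if it ends in tag $a$ and scores $D$ less than the anchor. We call $D$ its *deficit*. A word of weight $e$ produces children as follows:
$$
(0,D)\to(0,D),\ (1,D+J-e);\qquad (1,D)\to(0,D+J),\ (1,D-e). \tag{1}
$$

A beam *holds* $g>0$ if it consists of the anchor and $k-1$ nodes of type $(0,g)$. It is *above* $\tau>0$ if it contains the anchor and every other node has type $(0,D)$ with $D>\tau$ or type $(1,D)$ with $D\ge J$. The initial beam is above every $\tau$. A beam holding $g$ is above every $\tau<g$.

**Instructions.** For $0<\tau,g'\le J/2$, the instruction $[\tau\to g']$ is a string of words with weights
$$
\underbrace{J-\tau,\ \ \tau-J}_{\text{repeated }K-1\text{ times}},\quad J/2,\ J/2,\ J/2,\quad \text{payload},\quad -2J .
$$
The payload is any string of words with nonnegative weights summing to $J/2-g'$. The instruction means "if the stored value exceeds $\tau$, replace it by $g'$."

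**Lemma 1.** *(a) A beam holding $g<\tau$ still holds $g$ after any word of weight at most $J-\tau$, and hence after $[\tau\to g']$. (b) A beam above $\tau$ holds $g'$ after $[\tau\to g']$.*

For example, take $k=K=2$ and $J=12$. The instruction $[3\to2]$ has weights $9,-9,6,6,6,4,-24$. If the beam holds $4$, its second slot passes through the types
$$
(0,4),\ (1,3),\ (1,12),\ (1,6),\ (1,0),\ (1,-6),\ (1,-10),\ (0,2).
$$

A *readout* consists of $L\ge3$ words of weight $J-3$ followed by one of weight $-2J$. It copies one stored bit to the output.

**Lemma 2.** *Suppose that the beam holds $2+2\beta$, where $\beta\in\{0,1\}$, with anchor $\rho$. After a readout, it is above $1$ with respect to the anchor $\rho\,\beta^L\,0$.*

**Automata.** A sentence reveals the names of its words but not their weights. We can therefore hide a transition table in the payloads.

**Lemma 3.** *For all $n,S\ge1$, $K\ge2$, and $L\ge3$, there are a vocabulary of size $O(nS)$ and an efficiently computable map $z\mapsto X(z)$ from $\{0,1\}^n$ to sentences of length $h_0+L+1$, where $h_0=(2K+3)(1+(n+1)S)$, with the following property. For every function $f$ computed by an $S$-state automaton, one two-tag $\theta$ with integer weights of magnitude $O(nS)$ fits all examples*
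$$
x=X(z^{1})\cdots X(z^{t}),\qquad y=\bigl(0^{h_0}f(z^{1})^L0\bigr)\cdots\bigl(0^{h_0}f(z^{t})^L0\bigr)
$$
*at every beam size $2\le k\le K$.*

The proofs of Lemmas 1–3 are in Appendix A.

### 4.2 Three Slots Simulate Circuits

**Insight.** A successful test in Section 4.1 destroys the stored value. With three slots, one can keep the output, one can keep a number, and one can record the result of a test. The number can then be changed conditionally without being lost, so its digits can store many bits.

**Transitions and Words.** Fix $k\ge3$ and $M>0$. We use eight tags, $\mathsf G=0,\mathsf I,\mathsf Z,\mathsf R,\mathsf P,\mathsf Q,\mathsf U,\mathsf V$. The following transitions have weight zero, and all others are forbidden:
$$
\mathsf G\to\mathsf G,\mathsf I,\mathsf Q;\quad
\mathsf I\to\mathsf Z;\quad
\mathsf Z\to\mathsf Z;\quad
\mathsf R\to\mathsf R,\mathsf P;\quad
\mathsf P\to\mathsf U;\quad
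\mathsf U\to\mathsf U,\mathsf V;\quad
\mathsf Q\to\mathsf V;\quad
\mathsf V\to\mathsf V,\mathsf R .
$$
The number is stored as the score of a node ending in $\mathsf R$. The tags $\mathsf I$ and $\mathsf Z$ serve only to fill $k-3$ slots. The emission weights are given below, with blank entries forbidden.

| word | $\mathsf G$ | $\mathsf I$ | $\mathsf Z$ | $\mathsf R$ | $\mathsf P$ | $\mathsf Q$ | $\mathsf U$ | $\mathsf V$ |
|---|---|---|---|---|---|---|---|---|
| spawn | $0$ | $0$ | $0$ | | | | | |
| park | $0$ | | $M$ | | | | | |
| add$(a)$ | $0$ | | $0$ | $a$ | | | | |
| test | $0$ | | $0$ | $0$ | $-2M$ | $-2M$ | | |
| evict | $0$ | | $0$ | $-2M$ | | $0$ | $2M$ | |
| pay$(a)$ | $0$ | | $0$ | $0$ | | | $a$ | |
| exit | $0$ | | $0$ | $2M$ | | | | $0$ |
| out | $0$ | | | | | | | $3M$ |

**Programs.** A program acts on a real register $r$, initially zero. We encode it as a sentence as follows.

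- The sentence begins with $\text{spawn}^{k-3}\ \text{park}\ \text{evict}\ \text{exit}\ \text{add}(0)$.
- The operation $r\leftarrow r+a$ is $\text{add}(a)$.
- The operation "if $r>0$ then $r\leftarrow r+a_1+\dots+a_p$," with $p\ge1$, is $\text{test}\ \text{evict}\ \text{pay}(a_1)\cdots\text{pay}(a_p)\ \text{exit}\ \text{add}(0)$.
- The sentence ends with $\text{test}\ \text{out}^L$, where $L\ge1$.

**Lemma 4.** *Suppose that $|r|<M$ after every operation, and that $r\ne0$ before each conditional operation and at the end. Then every run of size $k$ outputs $\mathsf G\cdots\mathsf G$ if the final $r$ is positive, and $\mathsf G\cdots\mathsf G\,\mathsf Q\,\mathsf V^L$ if it is negative.*

We next store the wires of a circuit in the digits of $r$. This device is familiar from P-completeness proofs such as that of Karloff and Ruzzo [21].

**Lemma 5.** *For all $n,S,L\ge1$ and $k\ge3$, there are a vocabulary of size $O(n+S)$ and an efficiently computable map $z\mapsto X'(z)$ from $\{0,1\}^n$ to sentences of a fixed length $O(k+n+S)+L$ with the following property. For every circuit $f$ of $S$ two-input NOR gates, one eight-tag $\theta$ fits $(X'(z),y)$ at size $k$ for all $z$. Here $y=\mathsf G\cdots\mathsf G$ if $f(z)=1$, and $y=\mathsf G\cdots\mathsf G\,\mathsf Q\,\mathsf V^L$ otherwise.*

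The proofs of Lemmas 4 and 5 are in Appendix B.

## 5 Theoretical Guarantees and Lower Bounds

Table 1 summarizes the classification. We state and discuss the theorems here and prove them in Appendix D.

**Table 1:** Learning first-order taggers with real weights, for fixed $k$ and $q$. The sample bounds assume large $N$ and $h\ge N^2$. The first and last rows follow from known arguments [14, 22].

| Beam size | Tags | Polynomial-time learning | Examples needed |
|---|---|---|---|
| $k=1$ | $q\ge2$ | possible | $\Theta(d)$ |
| $k=2$ | $q\ge2$ | equivalent to predicting automata | $\Theta(d\log h)$ |
| $3\le k<\infty$ | $q\ge8$ | equivalent to predicting circuits | $\Theta(d^2\log h)$ |
| $k=\infty$ | $q\ge2$ | possible | $\Theta(d)$ |

### 5.1 Computational Complexity of Learning

The simulations of Section 4 give lower bounds, and converse simulations show that these bounds are exact.

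**Theorem 1.** *Fix $q\ge2$ and $k$.*

*(a) If $k\in\{1,\infty\}$, then $\mathrm{Tag}(k,q)$ is tractable.*

*(b) If $2\le k<\infty$, then $\mathrm{BTag}(k,q)$ is tractable if and only if automata are predictable. The same equivalence holds for $\mathrm{Tag}(2,q)$.*

*(c) If $3\le k<\infty$ and $q\ge8$, then $\mathrm{Tag}(k,q)$ is tractable if and only if circuits are predictable.*

Under Assumption 1, greedy and exact search are therefore the only tractable cases, for every $q\ge2$. In case (c), the existence of any one-way function already implies hardness.

### 5.2 Chance-Level Hardness for Arbitrary Learners

One might hope to learn approximately, or to exploit a scorer that works across many beam sizes. The next theorem rules out both. It even lets the learner submit a list, such as its whole final beam, and be charged only for the best entry.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $K(\lambda)\ge2$ be any polynomial. There are two-tag distributions $\mathcal D_\kappa$ and integer parameters $\theta_\kappa$, with $N$, $h$, and $\|\theta_\kappa\|_\infty$ polynomial in $\lambda$, such that:*

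*(a) The parameter $\theta_\kappa$ fits every example of $\mathcal D_\kappa$ at every beam size $2\le k\le K(\lambda)$.*

*(b) Let any polynomial-time algorithm receive labeled examples and a fresh sentence from $\mathcal D_\kappa$, for a random key $\kappa$, and output a list of labelings. With probability $1-\lambda^{-\omega(1)}$, every labeling in the list has cost at least $(1/2-1/\lambda)h$.*

**Consequences for Imitation Learning.** Theorem 2 of [6] states that, when the surrogate loss dominates the beam transition cost, the average cost of the iterates is at most $\epsilon_m+\gamma_m$. On the distributions above, every polynomial-time instance of that meta-algorithm with such a loss must therefore satisfy
$$
\mathbb E[\epsilon_m+\gamma_m]\ge\bigl(1/2-o(1)\bigr)h
$$
for every polynomial $m$, although the best two-tag beam policy has cost zero. Changing the data collection strategy, widening the beam, or using a neural scorer cannot avoid this.

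More generally, no efficient online learner has expected cumulative regret $\mathrm{poly}(N,h,W)\,m^{1-a}$, for a constant $a>0$, against the best size-two beam policy.

For learners that access the data only through statistical queries, such as estimates of expected gradients, no assumption is needed. Apply Lemma 3 with one block and $L=h_0+1$ to an unknown parity of uniform $z$. A statistical query about $(x,y)$ is then a statistical query about $(z,f(z))$. Cost $h/8$ yields error $1/4$ on the parity, which requires $2^{\Omega(n)}$ queries or tolerance $2^{-\Omega(n)}$ [23].

### 5.3 Finite Sample Analysis

The beam also changes how much data is needed when computation is free. Let $m_k$ be the least number of examples with which some learner attains expected cost at most $h/10$ on every $k$-realizable distribution.

**Theorem 3.** *Fix $q\ge2$ and $k$. For all sufficiently large $N$ and all $h\ge N^2$,*
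$$
m_k=\begin{cases}\Theta(d)&\text{if }k\in\{1,\infty\},\\ \Theta(d\log h)&\text{if }k=2,\\ \Theta(d^2\log h)&\text{if }3\le k<\infty\text{ and }q\ge8.\end{cases}
$$

A third slot thus squares the dependence on the number of parameters. The lower bounds use bit extraction and the upper bounds count sign patterns, as in work on the VC dimension of real-parameter programs and networks [24, 25]. Here the scorer is linear, and pruning supplies all of the nonlinearity.

### 5.4 Other Decoders and Other Oracles

Many implementations *merge* hypotheses: before selecting the top $k$, they keep one best child for each last tag. For $k\ge q$ this is the Viterbi algorithm. The dichotomy is unchanged.

**Theorem 4.** *With merging, $\mathrm{Tag}(k,q)$ is tractable if $k=1$ or $k\ge q$. If $2\le k<q$, tractability of $\mathrm{BTag}(k,q)$ with merging implies that automata are predictable.*

Our taggers use the beam to exclude labelings that would have scored higher. By Theorem 1(a), such search errors are necessary for hardness with first-order features. They become unnecessary once a single nonlocal feature is allowed.

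**Theorem 5.** *Suppose that Assumption 1 holds and that injective one-way functions exist. For every polynomial $K(\lambda)\ge2$, there is a keyed family of polynomial-size two-tag problems, with one additional efficiently computable binary feature, such that:*

*(a) One parameter vector with polynomially bounded integer weights fits all examples at every size $2\le k\le K(\lambda)$, and also at $k=\infty$.*

*(b) Every polynomial-time learner outputs the correct labeling of a fresh sentence with probability $\lambda^{-\omega(1)}$.*

Finally, a dynamic oracle answers questions about new *prefixes* of a given sentence. An expert that labels new *sentences* is more useful. The converse simulation in Theorem 1(b) lets us apply Angluin's algorithm [26].

**Theorem 6.** *Fix $q$ and $k<\infty$. Suppose that labels come from a size-$k$ decoder with integer weights in $[-W,W]$ and lexicographic tie-breaking. If the learner may also query this decoder on sentences of its choice, it can attain expected cost at most $\alpha h$, under every sentence distribution, in time polynomial in $N,h,W$, and $1/\alpha$.*

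## 6 Conclusion

Making the beam part of the model changes what the model can compute. A first-order tagger can run an automaton with two slots and a circuit with three, and supervision of its output reveals only the result. The existence of a perfect beam search policy is therefore not enough for imitation learning, or any other efficient method, to find a good predictor.

Our lower bounds are worst-case over distributions, so they do not contradict the practical gains of beam-aware training. They show that an efficient guarantee against the best beam policy needs further assumptions on the data or a stronger oracle. For unbounded weights, $k\ge3$, and fewer than eight tags, our proofs place the problem between the two middle rows of Table 1, and we leave its exact position open.

## A Simulation of Automata

**Proof of Lemma 1.** (a) By (1), the $k$ children ending in $0$ have deficit at most $g$. Every child ending in $1$ has deficit at least $J-e\ge\tau>g$. The former are therefore exactly the nodes kept. Every word of the instruction has weight at most $J-\tau$, because $\tau\le J/2$.

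(b) Suppose that the beam is above $\tau$ and has $r$ nodes of type $(1,J)$. Consider one pair of words with weights $J-\tau$ and $\tau-J$.

On the first word, the anchor and these $r$ nodes each have a child of type $(1,\tau)$. Apart from the new anchor, every other child has deficit greater than $\tau$. The beam keeps the anchor and $\min(r+1,k-1)$ nodes of type $(1,\tau)$.

On the second word, (1) reads
$$
(0,D)\to(0,D),\ (1,D+2J-\tau);\qquad(1,D)\to(0,D+J),\ (1,D+J-\tau).
$$
Each parent has at most one child of deficit at most $J$, so all such children are kept. They include the anchor and one child of type $(1,J)$ from each parent of type $(1,\tau)$. The new beam is again above $\tau$.

After $K-1\ge k-1$ pairs, the beam therefore consists of the anchor and $k-1$ nodes of type $(1,J)$.

Now suppose that the beam consists of the anchor and $k-1$ nodes of type $(1,D)$, with $-J<D\le J$, and that the next weight satisfies $0\le e\le J/2$. The children are the anchor, $k-1$ nodes of type $(1,D-e)$, one of type $(1,J-e)$, and $k-1$ of type $(0,D+J)$. We have
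$$
\max(0,D-e)<D+J,\qquad 0<J-e,\qquad D-e\le J-e .
$$
Equality in the last relation is a tie between nodes of the same type. Hence the new beam consists of the anchor and $k-1$ nodes of type $(1,D-e)$.

Over the three words of weight $J/2$ and the payload, $D$ decreases from $J$ to $g'-J>-J$, so this argument applies throughout. The last word produces the anchor, $k-1$ children of type $(0,g')$, and children of types $(1,g'+J)$ and $(1,3J)$. The beam then holds $g'$. ∎

**Proof of Lemma 2.** For $\beta=0$, apply Lemma 1(a) with $\tau=3$.

For $\beta=1$, the first word produces one child of type $(0,0)$, the child $\rho1$ of type $(1,3)$, and children of types $(0,4)$ and $(1,7)$. Since $k\ge2$, the node $\rho1$ is kept.

From now on, measure deficits after $i$ words from $\rho1^i$. For $i=1$, every other node has type $(0,D)$ with $D\ge-3$ or type $(1,D)$ with $D\ge4$. Each further word of weight $J-3$ acts by
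$$
(0,D)\to(0,D+J-3),\ (1,D+J);\qquad(1,D)\to(0,D+2J-3),\ (1,D).
$$
Other nodes ending in $1$ thus always have deficit at least $4$. Nodes ending in $0$ have deficit at least $J-6$ for $i=2$, and at least $2J-9$ for $i\ge3$. So $\rho1^i$ is the unique best child for every $i\ge2$.

On the last word, measure deficits from $\rho1^L0$. The rule is
$$
(0,D)\to(0,D-J),\ (1,D+2J);\qquad(1,D)\to(0,D),\ (1,D+J).
$$
Every other child ending in $0$ has deficit at least $\min(J-9,4)>1$. Every child ending in $1$ has deficit at least $J$. ∎

**Proof of Lemma 3.** Let the automaton have states $1,\dots,S$, initial state $1$, and transition function $\delta$. Encode state $u$ after $i$ input bits by
$$
g(i,u)=2(n-i)S+2u+4,
$$
and put $J=2g(0,S)$. The block $X(z)$ consists of the following.

1. The instruction $[1\to g(0,1)]$.
2. For $i=1,\dots,n$ and, within each $i$, for $u=S,\dots,1$, the instruction $[g(i-1,u)-1\to g(i,\delta(u,z_i))]$. Its payload is one word named $\langle i,u,z_i\rangle$.
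3. For $u=S,\dots,1$, the instruction $[g(n,u)-1\to g']$, where $g'=4$ if $u$ accepts and $g'=2$ otherwise. Its payload is one word named $\langle u\rangle$.
4. A readout.

The first payload is also a single word. All words not named above are named by their weights, which do not depend on the automaton. Hence $X(z)$ does not depend on the automaton. Each instruction has $2K+3$ words, and the bounds on length, vocabulary, and weights follow.

Suppose that the beam is above $1$ when the block starts. After step 1 it holds $g(0,1)$. Suppose that it holds $g(i-1,u)$ at the start of round $i$. The instructions for states larger than $u$ have thresholds above this value and do nothing. The instruction for $u$ writes $g(i,\delta(u,z_i))$. The remaining instructions do nothing, since $g(i,S)<g(i-1,1)-1$.

For the same reasons, step 3 writes $2+2f(z)$. By Lemma 2, the block extends the anchor by $0^{h_0}f(z)^L0$ and leaves the beam above $1$.

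The initial beam is above $1$, so this applies to each block in turn. In a beam above $1$ the anchor is the unique best node, and it is therefore the output. ∎

## B Simulation of Circuits

**Proof of Lemma 4.** We show that, between operations, the live nodes of the beam are:

- the all-$\mathsf G$ node, with score $0$;
- one node ending in $\mathsf R$, with score $r$;
- $k-3$ nodes ending in $\mathsf Z$, with score $M$.

The words $\text{spawn}^{k-3}\ \text{park}$ create the $\mathsf Z$ nodes. The next three words create a branch $\mathsf Q\mathsf V\mathsf R$ of score $0$. No live node is pruned, so the invariant holds initially. The word $\text{add}(a)$ clearly preserves it.

Consider a conditional operation. We list live nodes by last tag and score, omitting the $\mathsf Z$ nodes, which are never the lowest when pruning occurs. Three slots remain. The word test produces
$$
\mathsf G:0,\qquad\mathsf R:r,\qquad\mathsf P:r-2M,\qquad\mathsf Q:-2M .
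$$

If $r>0$, the $\mathsf Q$ node is pruned. The word evict then produces
$$
\mathsf G:0,\qquad\mathsf Q:0,\qquad\mathsf U:r,\qquad\mathsf R:r-2M,
$$
and the $\mathsf R$ node is pruned. The new $\mathsf Q$ node has no live child on the first pay word. The $\mathsf U$ node collects $a_1+\dots+a_p$ and then passes through $\mathsf V$ to $\mathsf R$.

If $r<0$, the $\mathsf P$ node is pruned. The word evict produces only $\mathsf G:0$, $\mathsf Q:0$, and $\mathsf R:r-2M$, all of which are kept. Again the $\mathsf Q$ node has no live child. The $\mathsf R$ node is unaffected by the pay words, and exit restores its score to $r$. The invariant holds in both cases.

The final test keeps a $\mathsf Q$ node exactly when $r<0$. On the word out, only the all-$\mathsf G$ node and this $\mathsf Q$ node have live children. If the latter is present, its continuation $\mathsf Q\mathsf V^L$ ends with score $(3L-2)M>0$ and is the output. Otherwise the all-$\mathsf G$ node is the output. ∎

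For integers $r,\tau,a$, write $\{\tau:a\}$ for "if $r\ge\tau$ then $r\leftarrow r+a$." We implement it by adding $-\tau$ and $1/2$, applying a conditional operation, and adding $-1/2$ and $\tau$. The tested value is never zero. We always take $M$ larger than the absolute value of every register value that can occur.

**Proof of Lemma 5.** Number the gates $1,\dots,S$ in topological order, with output gate $S$, and put $p_j=3^{S+1-j}$. For input $i$, let $A_i$ be the sum of $p_j$ over all wires from that input to gates $j$. Define $B_j$ in the same way for the wires leaving gate $j<S$, and set $B_S=1$. The program is as follows.

1. For $i=1,\dots,n$, add $z_iA_i$.
2. For $j=1,\dots,S$, add $B_j$, then apply $\{p_j:-p_j-B_j\}$, then apply $\{p_j:-p_j\}$.
3. Add $-1/2$.

Name the words of step 1 by $\langle i,z_i\rangle$, and all other add and pay words by their positions. The sentence then does not depend on the circuit.

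We claim that just before gate $j$ is processed, $r=\sum_{l\ge j}n_lp_l$. Here $n_l\in\{0,1,2\}$ counts the wires into gate $l$ that carry $1$ and come from inputs or processed gates. This holds for $j=1$.

After adding $B_j$, we have $r=n_jp_j+r'$ with $0\le r'<p_j$. Indeed, for $j<S$ every lower ternary digit is still at most $2$, and for $j=S$ we have $r'=1$.

If $n_j=0$, the gate outputs $1$, neither conditional applies, and $B_j$ remains. If $n_j\ge1$, the gate outputs $0$, and the two conditionals remove exactly $n_jp_j+B_j$. This proves the claim and gives $r=f(z)$ after step 2. Lemma 4 completes the proof. ∎

## C Structure of Beam Decoders

Let $\hat y_\theta$ be the size-$k$ decoder that breaks ties lexicographically. If $\theta$ fits $(x,y)$, then $\hat y_\theta(x)=y$. We use the standard fact that $p$ linear forms on $\mathbb R^d$ have at most $(2p+1)^d$ sign patterns in $\{-,0,+\}^p$.

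**Lemma 6.** *For each $k$, there are at most $2^{O(d^2\log(2h))}$ distinct decoders $\hat y_\theta$ on $\Sigma^h$. Each is given by an integer parameter with $\mathrm{poly}(d,\log h)$ bits.*

*Proof.* Every comparison of two nodes is the sign of $\langle\theta,u\rangle$ for some $u\in\{-h,\dots,h\}^d$. These signs determine the decoder, and the count follows with $p=(2h+1)^d$.

After scaling, a sign pattern is a feasible system of constraints $\langle\theta,u\rangle\ge1$, $\langle\theta,u\rangle=0$, and $\langle\theta,u\rangle\le-1$. By Cramer's rule, it has a rational solution with $\mathrm{poly}(d,\log h)$ bits. Clearing denominators preserves the signs. ∎

The *greedy successor* of tag $a$ on word $\sigma$ is the least tag $a'$ maximizing $T(a,a')+E(\sigma,a')$.

**Lemma 7.** *For $k=2$, every noninitial beam of $\hat y_\theta$ has the following form. Its two nodes share a prefix of some length $j$, ending in a tag $a$. They continue with tags $a_1<a_2$, and from then on each follows greedy successors.*

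*Proof.* If the two new nodes have the same parent, the statement holds with empty continuations. Otherwise each parent has exactly one kept child. That child precedes its siblings in the decoder's order, so it uses the greedy successor. The statement follows by induction. ∎

We call $(j,a,a_1,a_2)$ the *description* of the beam. The shared prefix cancels in every comparison between children. Given $x$, the depth, and the greedy successors, the description therefore determines the linear forms compared at the next step.

## D Proofs of the Theorems

### D.1 Computational Complexity of Learning

**Proof of Theorem 1(a).** For $k\in\{1,\infty\}$, the parameter $\theta$ fits $(x,y)$ exactly when $\langle\theta,u\rangle>0$ for all $u$ in a finite set $U(x,y)$. For $k=1$, this set contains the feature differences between each prefix of $y$ and its siblings. For $k=\infty$, it contains the differences between $y$ and all other complete labelings.

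The constraints $\langle\theta,u\rangle\ge1$ for all training examples are feasible by scaling. They can be separated in polynomial time, by enumeration for $k=1$ and by two-best Viterbi decoding for $k=\infty$. The ellipsoid method therefore finds a solution in polynomial time [27]. By Lemma 6 and a union bound, polynomially many examples suffice for every consistent decoder to generalize. ∎

**Proof of Theorem 1(b) and (c).** *From tagging to Boolean prediction.* Given examples $(z,f(z))$ for an automaton, apply Lemma 3 with $K=k$, one block, and $L=h_0+1$. This produces $k$-realizable examples with polynomially bounded weights, without knowledge of $f$.

To predict $f(z)$, run the tagging learner on $X(z)$ and read its tag at a uniformly random one of the $L$ positions that encode $f(z)$. Expected cost $\alpha h$ gives error probability at most $2\alpha$. This proves the forward implications in (b). The same argument with Lemma 5 and $L\ge h/2$ proves the forward implication in (c).

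*From Boolean prediction to tagging.* For a position $p$ and a tag $a$, let $f_{p,a}(x)=\mathbf 1[\hat y_\theta(x)_p=a]$, with words encoded in binary. Predicting each of these $hq$ functions with error at most $\alpha/q$ gives expected cost at most $\alpha h$. It remains to give them representations of polynomial size.

For (c), Lemma 6 supplies weights with polynomially many bits. Beam search then runs in polynomial time, so each $f_{p,a}$ has a polynomial-size circuit.

For $\mathrm{BTag}(k,q)$, an automaton stores the current position and lists the beam in lexicographic order. For each node it stores the last tag, the score in $[-2hW,2hW]$, and the tag at position $p$ once that position has been reached. This information determines the next state and the final answer. The automaton has $N(qhW)^{O(k)}$ states.

For $\mathrm{Tag}(2,q)$, fix the integer parameter from Lemma 6. An algorithm stores the depth, the description from Lemma 7, and the two tags at position $p$. It can recompute any tag of either greedy continuation from $x$ in logarithmic space. Each comparison is the sign of a signed sum of $O(h)$ weights, and iterated integer addition is in logarithmic space. Thus $f_{p,a}$ has a polynomial-size branching program, which can be predicted if automata can. ∎

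### D.2 Chance-Level Hardness

**Proof of Theorem 2.** Convert $F_\kappa$ to a polynomial-size automaton that reads repeated copies of its input. Apply Lemma 3 with $L=\lambda(h_0+1)$ and $t=\lambda^3$ blocks, whose underlying inputs are independent and uniform. This defines $\mathcal D_\kappa$ and $\theta_\kappa$ and proves (a).

For (b), consider a distinguisher that receives input–bit pairs. It assembles them into training examples and one test example, using the public formulas of Lemma 3. It runs the learner and accepts if some listed labeling has cost less than $(1/2-1/\lambda)h$. When the bits come from $F_\kappa$, this is exactly the experiment in the theorem.

When the bits are independent and uniform, the $t$ test bits are independent of the learner's list. Fix an entry of the list. In each block, its number of errors on the $L$ positions that encode the bit lies in $[0,L]$ and has mean $L/2$. These counts are independent. By Hoeffding's inequality, their sum is at least
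$$
\Bigl(\frac12-\frac1{2\lambda}\Bigr)tL=\Bigl(\frac12-\frac1{\lambda+1}\Bigr)h\ge\Bigl(\frac12-\frac1\lambda\Bigr)h
$$
except with probability $e^{-\lambda/2}$.

The list has polynomial length, so the distinguisher accepts with negligible probability. By Assumption 1, its acceptance probability is also negligible when the bits come from $F_\kappa$. ∎

### D.3 Finite Sample Analysis

**Proof of Theorem 3.** Since $q$ is fixed, $d=\Theta(N)$. For the upper bounds, it suffices to bound the probability that the predicted labeling is not exactly correct.

*Upper bound for $k\in\{1,\infty\}$.* Choose the minimum-norm solution of the constraints in the proof of Theorem 1(a). On $m+1$ examples, the optimality conditions and Carathéodory's theorem express this solution as a nonnegative combination of at most $d$ tight constraint vectors. Choose one example supplying each of them. Deleting any other example leaves the solution unchanged, so the deleted example is still labeled correctly. By exchangeability, the error probability with $m$ examples is at most $d/(m+1)$.

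*Upper bound for every $k$.* By Lemma 6 and a union bound, $O(d^2\log h)$ examples suffice for any consistent decoder.

*Upper bound for $k=2$.* Fix $m$ sentences. The signs of at most $Nq^3$ linear forms determine all greedy successors. Fix these signs as well.

For each sentence there are at most $h$ depths, at most $hq^3$ descriptions per depth, and at most $4q^2$ pairs of children per description. By Lemma 7, the signs of the resulting $4mh^2q^5$ forms determine all $m$ runs. The number of possible tuples of outputs is therefore at most
$$
(2Nq^3+1)^d\,(8mh^2q^5+1)^d .
$$
Consequently, the class of error indicators $(x,y)\mapsto\mathbf 1[\hat y_\theta(x)\ne y]$ has VC dimension $O(d\log(dh))=O(d\log h)$. A consistent hypothesis attains any fixed positive error from a number of examples linear in this dimension [28].

*A common lower bound.* Call $p$ sentences *shattered* if each has two labelings differing in at least $h/2$ positions, and each of the $2^p$ choices of labelings is fitted by some $\theta$.

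Take the uniform distribution on these sentences and choose the labelings at random. With at most $p/2$ examples, the test sentence is unseen with probability at least $1/2$. On an unseen sentence, the expected cost is at least $h/4$. The overall expected cost is thus at least $h/8$, so $m_k>p/2$.

*Lower bound for $k\in\{1,\infty\}$.* With zero transition weights, the $N$ sentences $\sigma^h$ can be labeled $0^h$ or $1^h$ independently.

*Lower bound for $k=2$.* Let $B$ be the largest power of two that is at most $h^{1/3}$. Use Section 4.1 with $K=2$ and $J=8B+8$, and put $C=2B+6$. For arbitrary $w_j\in\{0,\dots,B-1\}$, give a word $\sigma_j$ the weight $2(B-1-w_j)$.

For each $j$ and each bit position $0\le t<\log_2B$, form a sentence that begins with $[1\to6]$. For $a=0,\dots,B-1$, it continues with
$$
[5\to C+2(w_j-a)],\qquad[C+1\to6],\qquad[C-1\to2+2\,\mathrm{bit}_t(a)],
$$
and it ends with a readout. The payload of the first displayed instruction is $\sigma_j$ followed by $a$ copies of a word of weight $2$. Hence the sentence does not depend on $w_j$. All thresholds and written values lie in $(0,J/2]$.

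Each round with $a<w_j$ returns the stored value to $6$. The round $a=w_j$ writes $2+2\,\mathrm{bit}_t(w_j)$. This is less than $5$, so later rounds do nothing. The readout therefore reports bit $t$ of $w_j$.

The instructions use $O(B^2)=o(h)$ words, so we can choose $L\ge h/2$ to make the length exactly $h$. Only a constant number of distinct words besides the $\sigma_j$ are needed. We have shattered $(N-O(1))\log_2B=\Omega(d\log h)$ sentences.

*Lower bound for $k\ge3$ and $q\ge8$.* Let $n=\lfloor N/5\rfloor$, and let $B=2^\beta$ be the largest power of two that is at most $h/(40n)$. Since $h\ge N^2$, we have $\beta=\Omega(\log h)$.

Use the construction of Section 4.2. Include $n$ words $\sigma_j$ acting as $\text{add}(w_j)$, for arbitrary integers $0\le w_j<2^{n\beta}$. Include also $\text{add}(B^i)$, $\text{add}(-B^i)$, and $\text{pay}(-B^i)$ for $0\le i<n$. With the remaining fixed words, the vocabulary has size $4n+O(1)\le N$.

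For each $j$ and each $0\le t<n\beta$, encode the following program.

1. Add $w_j$, using $\sigma_j$.
2. For $u=n\beta-1,\dots,t+1$, apply $\{2^u:-2^u\}$.
3. Add $-2^t$, then add $1/2$.

The final register is $(w_j\bmod2^{t+1})-2^t+1/2$. It is positive exactly when bit $t$ of $w_j$ is $1$.

Each amount $\pm2^u$ is spelled with $2^{u\bmod\beta}$ copies of a word for $\pm B^{\lfloor u/\beta\rfloor}$. The number of words before $\text{out}^L$ is at most
$$
\sum_{u<n\beta}\bigl(3\cdot2^{u\bmod\beta}+6\bigr)+O(k)\le9nB+O(k)\le h/2 .
$$
Choose $L$ to make the length $h$. By Lemma 4, these $n^2\beta=\Omega(d^2\log h)$ sentences are shattered. ∎

### D.4 Other Decoders and Other Oracles

**Proof of Theorem 4.** With merging, $k=1$ is greedy search and $k\ge q$ is exact search, so Theorem 1(a) applies.

Next take $k=2$ and $q=3$. Start from Lemma 3 with $K=2$ and one block. Add a tag $\bar0$ with the emission weights of $0$. Allow exactly the transitions $0\to0$, $1\to1$, and $\bar0\to\bar0$ with weight $0$, and $0\to1$, $1\to\bar0$, and $\bar0\to1$ with weight $-J$. Replacing $\bar0$ by $0$ is a score-preserving bijection from live nodes to two-tag nodes. The only live node ending in $0$ is the all-zero node.

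Every unmerged run keeps the all-zero node through the first word of the readout, and to the end if $f(z)=0$. At these steps, at most one other child scores at least as high as it does. Merging preserves the all-zero node and some best other child. Each merged step is therefore a valid unmerged step.

If $f(z)=1$, the proof of Lemma 2 shows that the correct prefix is the unique best child at every later step, whichever other nodes are pruned. Hence every merged run gives the intended output, with final tag $\bar0$ when $f(z)=1$.

For larger $k$, add tags $\mathsf Z_1,\dots,\mathsf Z_{k-2}$, for a total of $k+1\le q$. Allow the additional transitions $0\to\mathsf Z_i$ and $\mathsf Z_i\to\mathsf Z_i$ with weight zero. Replace the first and last words of the sentence by fresh copies. The first copy gives each $\mathsf Z_i$ weight $4hJ$, the last forbids it, and all other words give it weight zero.

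The nodes that enter the new tags at the first step occupy exactly $k-2$ slots until the last step, because later entrants lose when merged. The remaining two slots follow the run for $k=2$. The reduction in the proof of Theorem 1(b) now applies. ∎

**Proof of Theorem 5.** Let $H$ be an injective one-way function on $\{0,1\}^\lambda$, with outputs padded to a fixed length. Draw $w\in\{0,1\}^\lambda$ and inputs $z^1,\dots,z^\lambda$ uniformly.

The sentence first spells $H(w)$ using two words of weight $-2J$. By (1), the beam remains above $1$. The sentence then contains $\lambda$ blocks from Lemma 3. Block $j$ encodes $(z^j,F_\kappa(z^j)\oplus w_j)$, from which a polynomial-size automaton computes $w_j$ after the usual repetition of its input. The resulting labeling $y(w)$ is a public function of $w$, and $w$ can be read from it.

Let the additional feature equal $1$ at a node exactly when that node is a complete labeling $y(w')$ with $H(w')=H(w)$. This can be checked efficiently from the sentence. By injectivity, only $y(w)$ has the feature.

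First-order scores lie in $[-3hJ,hJ]$, so giving the feature weight $4hJ+1$ makes $y(w)$ the unique maximizer. Runs are unchanged before the last step, so Lemma 3 proves the rest of (a).

For (b), replace all values $F_\kappa(z^j)$ in the training and test examples by independent uniform bits. By Assumption 1, the learner's success probability changes negligibly. Its entire input can now be simulated from $H(w)$, where $w$ belongs to the test example. Outputting $y(w)$ would invert $H$, so this happens with negligible probability. ∎

**Proof of Theorem 6.** The proof of Theorem 1(b) gives a polynomial-size automaton for each $f_{p,a}$. Let it reject strings that do not encode a sentence of length $h$. A membership query to any of these automata is answered by at most one query to the decoder.

Angluin's algorithm learns an automaton from membership queries and random examples, under any distribution, in time polynomial in its size, the example length, and the inverse error [26]. Applying it to each of the $hq$ functions with error $\alpha/q$ gives expected cost at most $\alpha h$. ∎
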